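# A SHORT PROOF OF THE SUPPORT RECOVERY THRESHOLD FOR BLOCK-SPARSE SIGNALS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider exact support recovery of a block-sparse signal of length $m$ from $n$ measurements, with an i.i.d. Gaussian matrix and Gaussian noise. The block size $b$, the sparsity, the unknown nonzero values $\mathbf w$ and the noise level are fixed as $m\to\infty$. Kwon and Rao stated that the threshold is $n=(\log m)/c(\mathbf w,b)$, where $c(\mathbf w,b)$ is the symmetric capacity of a multiple access channel. We give a short, self-contained proof. Both directions follow from Chebyshev's inequality and one elementary comparison of Gaussian probability with volume. The proof shows that least squares attains the threshold without knowing the values or the noise level, and that below the threshold every decoder fails with probability tending to one.

*Index Terms*— Support recovery, block-sparse signals, least squares, strong converse

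## 1. INTRODUCTION

In support recovery, one observes $\mathbf Y=A\mathbf X+\mathbf Z\in\mathbb R^n$ and seeks the positions of the nonzero entries of a sparse vector $\mathbf X\in\mathbb R^m$. Kwon and Rao [1] studied the case in which $A$ and $\mathbf Z$ are Gaussian and a fixed vector $\mathbf w$ of nonzero values occupies a few blocks of size $b$. Their main theorem identifies $(\log m)/c(\mathbf w,b)$ as the asymptotically sufficient and necessary number of measurements. They omit the proof, indicating that it extends the arguments of Jin, Kim and Rao for $b=1$, whose full version is [2].

The main obstacle is that the decoder does not know $\mathbf w$. Jin et al. [2] estimate $\|\mathbf w\|$, cover the possible values of $\mathbf w$ by a finite set, and analyze a distance test over that set by a large deviation bound. Their converse is a separate argument based on Fano's inequality. Scarlett and Cevher [3] recover the scalar threshold, with a strong converse, from general bounds on information densities, and Aksoylar et al. [4] develop a related theory through error exponents. The decoders in [3] and [4] are given the distribution of the nonzero values.

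Least squares needs no such knowledge. Wainwright [5] and Rahnama Rad [6] analyzed it through tail bounds for quadratic forms, which give scaling laws but not the exact constant. The closest sharp analysis that we know is by Kowshik and Polyanskiy [7], for a fading multiple access channel with single-antenna users and separate codebooks. Their treatment of this decoder rests on the beta distribution of a random projection.

In this paper, we prove the theorem of [1], in its Gaussian model and for every fixed block size, by comparing volumes. Least squares can select a wrong support only if a certain Gaussian vector falls in a tube around an independent subspace. The tube accounts for all values of the unknown coefficients at once, and its volume is at most that of a cube times that of a ball. This estimate replaces the estimation and covering of $\mathbf w$, the large deviation bounds, and the law of random projections. The lemma used for it also gives the converse.

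Several ingredients are borrowed. Grouping wrong supports by their overlap with the true one, and revealing part of the support in the converse, are standard [2]–[5]. The converse is Shannon's sphere-packing argument [8], and can be read as a geometric form of the change of measure in [3]. Our contribution is the tube estimate for sufficiency and the resulting reduction of the whole theorem to Lemma 1 below.

Section 2 describes the model, and Section 3 gives the geometric viewpoint and the lemma. Section 4 proves the theorem and then examines the threshold itself. Section 5 concludes.

## 2. SIGNAL MODEL AND PROBLEM FORMULATION

We use the model of [1]. Write $[r]=\{1,\dots,r\}$, and let $m=bm_b$ and $k=bk_b$ with $m_b\ge k_b\ge1$. The vector $\mathbf w\in\mathbb R^k$ consists of nonzero blocks $\mathbf w_1,\dots,\mathbf w_{k_b}\in\mathbb R^b$. Their positions $\mathbf B=(B_1,\dots,B_{k_b})$ are drawn uniformly from $[m_b]$ without replacement. Block $B_j$ of $\mathbf X$ equals $\mathbf w_j$, and the other blocks vanish. If $A_i\in\mathbb R^{n\times b}$ is the $i$-th block of columns of $A$, then

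$$\mathbf Y=\sum_{j=1}^{k_b}A_{B_j}\mathbf w_j+\mathbf Z. \tag{1}$$

The entries of $A$ are i.i.d. $\mathcal N(0,1)$, those of $\mathbf Z$ are i.i.d. $\mathcal N(0,\sigma_z^2)$ with $\sigma_z>0$, and $A,\mathbf B,\mathbf Z$ are independent.

A decoder knows $k$ and $b$, and maps $(A,\mathbf Y)$ measurably to an estimate $\hat S$ of the block support $S=\{B_1,\dots,B_{k_b}\}$. Its error probability is $P_e=\mathsf P\{\hat S\ne S\}$, taken over $A$, $\mathbf B$ and $\mathbf Z$.

For $U\subseteq[m_b]$, let $L_U$ be the span of the columns of the blocks $A_i$, $i\in U$. The *least squares decoder* returns a set $U$ of size $k_b$ that minimizes $\operatorname{dist}(\mathbf Y,L_U)$, with ties broken in a fixed order.

With natural logarithms, the constant of [1] is

$$c=c(\mathbf w,b)=\min_{\emptyset\ne\mathcal T\subseteq[k_b]}\frac1{2|\mathcal T|}\log\Big(1+\frac1{\sigma_z^2}\sum_{j\in\mathcal T}\|\mathbf w_j\|^2\Big)>0. \tag{2}$$

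We measure the distance from the threshold by

$$\Delta=nc-\log m .$$

Dividing $\mathbf Y$, $\mathbf w$ and $\mathbf Z$ by $\sigma_z$ changes neither $c$ nor the output of least squares, so from now on $\sigma_z=1$.

## 3. A GEOMETRIC PERSPECTIVE ON BLOCK-SPARSE SIGNAL RECOVERY

For $\mathcal T\subseteq[k_b]$, define

$$\mathbf V_{\mathcal T}=\mathbf Z+\sum_{j\in\mathcal T}A_{B_j}\mathbf w_j,\qquad v_{\mathcal T}=1+\sum_{j\in\mathcal T}\|\mathbf w_j\|^2 .$$

The vector $\mathbf V_{\mathcal T}$ is what remains of $\mathbf Y$ after the blocks outside $\mathcal T$ are subtracted. In particular $\mathbf V_\emptyset=\mathbf Z$. Given $\mathbf B$, it has law $\mathcal N(0,v_{\mathcal T}I_n)$. Definition (2) says that

$$v_{\mathcal T}^{\,n/2}\ \ge\ (me^{\Delta})^{|\mathcal T|}, \tag{3}$$

with equality when $\mathcal T$ attains the minimum.

Informally, $v_{\mathcal T}^{n/2}$ is the ratio of the volume occupied by $\mathbf V_{\mathcal T}$ to the volume occupied by the noise, and $m^{|\mathcal T|}$ counts the possible positions of the blocks in $\mathcal T$. Recovery is possible when the ratio exceeds the count for every nonempty $\mathcal T$. The following lemma is all we need to make this precise.

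**Lemma 1** (*Probability and volume*): Let $v,\beta>0$ and $\alpha\in\mathbb R$.

(a) If $\mathbf V\sim\mathcal N(0,vI_n)$ and $D\subseteq\mathbb R^n$ is measurable, then
$$\mathsf P\{\mathbf V\in D,\ \|\mathbf V\|^2\ge\alpha v\}\le(2\pi v)^{-n/2}e^{-\alpha/2}\operatorname{vol}(D).$$

(b) The ball $\{\mathbf y\in\mathbb R^d:\|\mathbf y\|^2\le\beta v\}$ has volume at most $(2\pi v)^{d/2}e^{\beta/2}$. (For $d=0$ its volume is taken to be one.)

*Proof:* The $\mathcal N(0,vI_d)$ density is $(2\pi v)^{-d/2}e^{-\|\mathbf y\|^2/(2v)}$. For (a), take $d=n$ and bound the exponential by $e^{-\alpha/2}$. For (b), the density is at least $(2\pi v)^{-d/2}e^{-\beta/2}$ on the ball, and its integral there is at most one. ∎

## 4. MAIN RESULTS AND THEIR IMPLICATIONS

We first prove the theorem of [1]. We then use one inequality from the proof to determine whether recovery is possible at the threshold itself.

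### 4.1. Sufficient and necessary condition

**Theorem 1** (*Sufficient and necessary condition*): In the model of Section 2, fix $k$, $b$, $\mathbf w$ and the noise level, and let $m\to\infty$ with $n=n(m)\ge1$.

(i) If $\Delta/\sqrt n\to+\infty$, then least squares has $P_e\to0$.

(ii) If $\Delta/\sqrt n\to-\infty$, then every sequence of decoders has $P_e\to1$, even if the decoders know $\mathbf w$ and the noise level.

In particular, for recovery with $P_e\to0$,

$$\limsup_{m\to\infty}\frac{\log m}{n}<c\ \text{ is sufficient},\qquad \limsup_{m\to\infty}\frac{\log m}{n}\le c\ \text{ is necessary}. \tag{4}$$

Statement (4) is Theorem 1 of [1], with the condition "$n=(\log m)/c$" written out as in [2].

*Proof:* In both cases $|\Delta|\to\infty$. Put $\alpha=n-|\Delta|/2$ and $\beta=n+|\Delta|/2$, and let $\mathcal E$ be the event that

$$\alpha v_{\mathcal T}\le\|\mathbf V_{\mathcal T}\|^2\le\beta v_{\mathcal T}\quad\text{for all }\mathcal T\subseteq[k_b],\text{ including }\mathcal T=\emptyset .$$

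Each $\|\mathbf V_{\mathcal T}\|^2/v_{\mathcal T}$ has mean $n$ and variance $2n$. By Chebyshev's inequality,

$$\mathsf P(\mathcal E^c)\le 2^{k_b}\cdot 8n/\Delta^2\to0. \tag{5}$$

*Sufficiency.* Condition on $\mathbf B$. Take a candidate $U\ne S$ of size $k_b$, and let $\mathcal T=\{j:B_j\notin U\}\neq\emptyset$ index the blocks that it misses. Then $\mathbf Y-\mathbf V_{\mathcal T}\in L_U$ and $\mathbf Y-\mathbf Z\in L_S$. If least squares returns $U$, it follows that

$$\operatorname{dist}(\mathbf V_{\mathcal T},L_U)=\operatorname{dist}(\mathbf Y,L_U)\le\operatorname{dist}(\mathbf Y,L_S)\le\|\mathbf Z\| .$$

If $\mathcal E$ also holds, then $\mathbf V_{\mathcal T}$ lies in the tube

$$D=\{\mathbf y:\ \|\mathbf y\|^2\le\beta v_{\mathcal T},\ \operatorname{dist}(\mathbf y,L_U)^2\le\beta\}.$$

This tube is contained in the product of a cube of side $2\sqrt{\beta v_{\mathcal T}}$ in $L_U$ and a ball of radius $\sqrt\beta$ in $L_U^\perp$. Let $d=\dim L_U\le k$. Since $4\le2\pi$ and $\beta v_{\mathcal T}\ge1$, Lemma 1(b) gives

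$$\operatorname{vol}(D)\le(4\beta v_{\mathcal T})^{d/2}(2\pi)^{(n-d)/2}e^{\beta/2}\le(\beta v_{\mathcal T})^{k/2}(2\pi)^{n/2}e^{\beta/2}.$$

The tube depends only on the blocks $A_i$ with $i\in U$, and $\mathbf V_{\mathcal T}$ is independent of these blocks. Conditioning on them and applying Lemma 1(a), we obtain

$$\mathsf P\{\hat S=U,\ \mathcal E\mid\mathbf B\}\le(\beta v_{\mathcal T})^{k/2}\,e^{|\Delta|/2}\,v_{\mathcal T}^{-n/2}. \tag{6}$$

A candidate is determined by $\mathcal T$ and its $|\mathcal T|$ elements outside $S$, so at most $m^{|\mathcal T|}$ candidates share a given $\mathcal T$. For $\Delta>0$, (3) gives $m^{|\mathcal T|}v_{\mathcal T}^{-n/2}\le e^{-\Delta}$. Summing (6) over all candidates yields

$$P_e\le\mathsf P(\mathcal E^c)+2^{k_b}\big(\beta(1+\|\mathbf w\|^2)\big)^{k/2}e^{-\Delta/2}. \tag{7}$$

In case (i), $\beta\le\Delta^2$ for large $m$, so the right side tends to zero.

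*Necessity.* Take any decoder. Let $\mathcal T$ attain the minimum in (2), and put $t=|\mathcal T|$. Condition on $A$ and on $(B_j)_{j\notin\mathcal T}$. This fixes the vector $\mathbf u=\mathbf Y-\mathbf V_{\mathcal T}$, and leaves $S$ uniform over

$$N=\binom{m_b-k_b+t}{t}=\prod_{i=1}^t\Big(1+\frac{m_b-k_b}{i}\Big)\ge\Big(\frac{m_b}{k_b}\Big)^t=\Big(\frac mk\Big)^t$$

sets. For each such set $U$, let

$$D_U=\{\mathbf y:\ \|\mathbf y\|^2\le\beta v_{\mathcal T},\ \hat S(A,\mathbf u+\mathbf y)=U\}.$$

These $N$ regions are disjoint subsets of one ball. By Lemma 1(b), their average volume is at most $(2\pi v_{\mathcal T})^{n/2}e^{\beta/2}/N$.

Now condition also on the remaining $B_j$. Then $\mathbf V_{\mathcal T}$ is $\mathbf Z$ plus a fixed vector, so the event $\{\hat S=S,\ \|\mathbf V_{\mathcal T}\|^2\le\beta v_{\mathcal T}\}$ says that $\mathbf Z$ lies in a fixed translate of $D_S$. By Lemma 1(a), this occurs together with $\|\mathbf Z\|^2\ge\alpha$ with probability at most $(2\pi)^{-n/2}e^{-\alpha/2}\operatorname{vol}(D_S)$. Averaging, and using equality in (3), we get

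$$\mathsf P\{\hat S=S,\ \|\mathbf Z\|^2\ge\alpha,\ \|\mathbf V_{\mathcal T}\|^2\le\beta v_{\mathcal T}\}\le e^{(\beta-\alpha)/2}\,\frac{v_{\mathcal T}^{n/2}}{N}\le e^{(\beta-\alpha)/2}(ke^{\Delta})^t. \tag{8}$$

Both norm conditions hold on $\mathcal E$. Hence, for $\Delta<0$,

$$1-P_e\le\mathsf P(\mathcal E^c)+k^{k_b}e^{-|\Delta|/2}, \tag{9}$$

which tends to zero in case (ii).

Finally, write $n=r(\log m)/c$, so that $\Delta/\sqrt n=(r^{1/2}-r^{-1/2})\sqrt{c\log m}$. If $\liminf r>1$, then (i) applies. If $\liminf r<1$, then (ii) applies along a subsequence. This proves (4). ∎

### 4.2. Implications of the theorem

The bounds (5), (7) and (9) hold for finite $m$ and $n$, and their constants are controlled by $k$ and $\|\mathbf w\|/\sigma_z$. Parts (i) and (ii) therefore remain true when the parameters vary with $m$ and these two quantities stay bounded.

Statement (4) does not decide the case $(\log m)/n\to c$. That case is not needed for the theorem, but (8) and the central limit theorem settle it.

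**Corollary 1** (*Behavior at the threshold*): For fixed $k$, $b$, $\mathbf w$ and noise level, a sequence of decoders with $P_e\to0$ exists if and only if $\Delta/\sqrt n\to+\infty$.

*Proof:* Sufficiency is Theorem 1(i). Suppose that $P_e\to0$ but $\Delta\le C\sqrt n$ along a subsequence, for some $C>0$. By (4), $n\to\infty$. The derivation of (8) is valid for every $\alpha$ and every $\beta>0$. Choose $\beta=n$ and $\alpha=n+4tC\sqrt n$, and let

$$\mathcal F=\{\|\mathbf Z\|^2\ge n+4tC\sqrt n,\ \ \|\mathbf V_{\mathcal T}\|^2\le nv_{\mathcal T}\}.$$

Along the subsequence, (8) gives $\mathsf P\{\hat S=S,\ \mathcal F\}\le k^te^{-tC\sqrt n}\to0$.

The vector $(\|\mathbf Z\|^2-n,\ \|\mathbf V_{\mathcal T}\|^2/v_{\mathcal T}-n)$ is a sum of $n$ i.i.d. centered pairs whose law does not depend on $m$. The two coordinates of each pair have variance $2$ and correlation $1/v_{\mathcal T}<1$. After division by $\sqrt n$, the vector thus converges in law to a nondegenerate Gaussian, and $\mathsf P(\mathcal F)$ has a positive limit. Since $P_e\ge\mathsf P(\mathcal F)-\mathsf P\{\hat S=S,\ \mathcal F\}$, this contradicts $P_e\to0$. ∎

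In particular, exactly $\lceil(\log m)/c\rceil$ measurements do not give vanishing error. The equality in the theorem of [1] must be understood as a threshold, as in (4).

## 5. CONCLUSION

For fixed sparsity and signal values, with Gaussian measurements and noise, the block-sparse recovery threshold follows from two volume estimates. Above the threshold, the tubes around the wrong subspaces are too small to capture the unexplained part of the measurement. Below it, the decision regions are on average too small to capture the noise. Our bounds are not optimized in $k$, and it would be interesting to see how far the same argument reaches when the sparsity grows with $m$.
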